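\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\theb}{\boldsymbol{\theta}}
\newcommand{\zb}{\boldsymbol{\zeta}}
\newcommand{\epsb}{\boldsymbol{\epsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
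\title{Chasing the Straggler: What RIS-Assisted Over-the-Air\\ Adaptive Federated Learning Converges To}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning can trade computation for transmit power. In the ROAR-Fed algorithm, each client adapts its number of local steps to its power budget, and a reconfigurable intelligent surface (RIS) is steered toward the client that took the most steps in the previous round. The model thus controls the channel through which it is trained. In this paper, we ask what this feedback loop learns when the power constraint is active. We consider Rayleigh fading, imperfect channel state information and linearly convergent local training. If steering brings every client the same mean gain in received amplitude, the model converges almost surely to a unique point, for every RIS size, phase codebook and noise level. This point depends on the losses only through their minimizers. With many identical links, it moves from the geometric median of the minimizers to their least-cubes center as the RIS grows. In contrast, with one weak link among four and quadratic losses, the model can fail to converge with probability one. A randomized steering rule restores convergence for unequal links.
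\end{abstract}

\section{Introduction}
Federated learning (FL) \cite{mcmahan} trains one model on data held by many clients. In over-the-air FL (OTA-FL) \cite{amiri}, the clients transmit at the same time and the channel adds their updates for the parameter server (PS). Each client must then compensate for its own fading with limited power.

One remedy is to spend computation. In \cite{yang,charles}, a client divides its update by its number of local steps, and chooses that number to meet the power constraint. Mao and Yener \cite{roar} add a reconfigurable intelligent surface (RIS). Their algorithm, ROAR-Fed, tunes the RIS for the \emph{straggler}, the client with the most local steps in the previous round. They interpret the design as providing a form of fairness. Its analyses \cite{roar,journal} bound the gradient norm by a sum of error terms, under a criterion that keeps the channel gains away from zero. These bounds do not track the choice of straggler, and they do not say whether the model has a limit.

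Several references study related biases. Reference \cite{yang} computes the limit for quadratic losses with fixed step counts, and \cite{abrar} shows that unequal path losses reweight the objective by constants. In \cite{sun}, participation follows a Markov chain that is independent of the model. Selection by local loss is treated in \cite{cho} through an upper bound on the bias. Federated averaging need not follow a gradient field \cite{rush}. The geometric median has been used deliberately for robust aggregation \cite{pillutla,sifaou}, and stochastic approximation with unit vectors is known to compute it \cite{cardot}.

In this paper, we ask: \emph{does chasing the straggler make the model converge, and to what?} Here the step counts, the selected client and the channel law all depend on the current model. We derive the exact mean field of this loop. Our main finding is that the field is monotone when the links are balanced, which yields a unique limit and a convergence bound with no error floor (Theorem~\ref{thm:main}). We locate the limit, and find the RIS size beyond which one outlying client can move it arbitrarily far (Corollaries~\ref{cor:many} and~\ref{cor:out}). We then show that without balance there may be no limit at all (Theorem~\ref{thm:no}). These exact statements need a stronger assumption on local training than the non-convex bounds of \cite{roar,journal}.

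\section{System Model}
\subsection{Federated Learning Model}
There are $m\ge3$ clients with losses $F_i$ on $\Rb^d$ and weights $\alpha_i>0$ that sum to one. The nominal objective is $F=\sum_i\alpha_iF_i$. In round $t$, client $i$ starts from the global model, $\w^i_{t,0}=\w_t$, and iterates
\begin{equation}
\w^i_{t,k+1}=\w^i_{t,k}-\eta\nabla F_i(\w^i_{t,k},\xi^i_{t,k}),
\end{equation}
where $\eta$ is fixed and $\xi^i_{t,k}$ is a minibatch, possibly the whole local dataset.

\subsection{RIS-Assisted Communication Model}
The RIS has $N$ elements. Its phase vector $\theb$ lies in a compact codebook $\mathcal C\subset\{\theb\in\mathbb C^N:|\theta_n|=1\ \forall n\}$, which may be continuous or finite. The channel of client $i$ is
\begin{equation}
h^i_t(\theb)=h^i_{UB,t}+(\h^i_{UR,t})^H\mathrm{diag}(\theb)\,\h_{RB,t},
\end{equation}
formed from the direct, client--RIS and RIS--PS links. The same expression in the estimated links is denoted by $\hh^i_t(\theb)$. The collection of links and estimates is i.i.d.\ over rounds. The downlink is error-free, and the PS observes
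\begin{equation}
\y_t=\mathrm{Re}\sum_{i=1}^m h^i_t(\theb_t)\x^i_t+\z_t,\qquad \z_t\sim\mathcal N(\0,\sigma_c^2\mathbf I_d).
\end{equation}
Channels, minibatches and noise are mutually independent. As in \cite{yang,charles}, the power constraint is instantaneous: $\|\x^i_t\|^2\le P_i$.

\section{Joint Communication and Learning Design}
\begin{algorithm}[t]
\caption{Straggler steering with service probabilities $p_1,\dots,p_m$}\label{alg}
\begin{algorithmic}[1]
\STATE Initialize $\w_0$ and $S_0\in[m]$. Fix a default $\theb^\circ\in\mathcal C$.
\FOR{$t=0,1,\dots$}
\STATE The PS tosses an independent coin. With probability $p_{S_t}$, it picks $\theb_t\in\arg\max_{\theb\in\mathcal C}|\hh^{S_t}_t(\theb)|$, using only the estimates in $\hh^{S_t}_t$. Otherwise $\theb_t=\theb^\circ$.
\STATE Each client trains for $\tau^i_t$ steps and transmits $\x^i_t$ by \eqref{eq:tx}.
\STATE The PS sets $\w_{t+1}=\w_t+\y_t/\beta_t$ and $S_{t+1}=\arg\max_i\tau^i_t$, breaking ties by index.
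\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Dynamic Power Control}
We use the signal of \cite{roar}. That paper asks for a step count that meets the power constraint, and we take the smallest one:
\begin{equation}\label{eq:tx}
\x^i_t=\frac{\beta_t\alpha_i(\w^i_{t,\tau^i_t}-\w_t)}{\tau^i_t\,\hh^i_t(\theb_t)},\qquad
\tau^i_t=\min\Big\{k\ge1:\frac{\beta_t\alpha_i\|\w^i_{t,k}-\w_t\|}{k\,|\hh^i_t(\theb_t)|}\le\sqrt{P_i}\Big\}.
\end{equation}
The scaling factors are deterministic, with $1\le\beta_t\le\beta_{t+1}\le\beta_t+1$. Channel noise enters the model as $\z_t/\beta_t$, so it is suppressed by a large $\beta_t$. At fixed $\eta$, this is also the regime in which the power constraint is active and the step counts adapt. We call the schedule \emph{admissible} if $\sum_t\beta_t^{-1}=\infty$ and $\sum_t\beta_t^{-2}<\infty$.

\subsection{Phase Design}
Algorithm~\ref{alg} maximizes the estimated gain of the straggler. With continuous phases and blocked direct links, this is the gain that solves the phase problem of \cite{roar} whenever the target there, which is proportional to $\beta_t$, is out of reach. The steering rule of ROAR-Fed is the case $p_i=1$. We introduce the probabilities $p_i$ to handle unequal links.

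\section{Convergence Analysis}
We work under three assumptions.

\begin{assum}[Linearly Convergent Local Training]\label{a1}
There are $\kappa\in(0,1)$ and distinct points $\ab_1,\dots,\ab_m$, not all on one line, such that $\|\w^i_{t,k}-\ab_i\|\le\kappa^k\|\w_t-\ab_i\|$ for all $i,t,k$.
\end{assum}

\begin{assum}[Rayleigh Client Links]\label{a2}
Given $\widehat\h_{RB,t}$, the coefficients $\hh^i_{UB,t}$ and the entries of $\widehat\h^i_{UR,t}$, $i\in[m]$, are independent, centered, circularly symmetric Gaussians, possibly zero. The conditional variance of $\hh^i_t(\theb)$ is $\rho_i\nu_t$, where $\rho_i>0$ is a constant and $\nu_t>0$ is a function of $\widehat\h_{RB,t}$.
\end{assum}

\begin{assum}[Imperfect Channel State Information]\label{a3}
There are $\chi_i>0$ such that $\E[h^i_t(\theb)\mid\text{all estimates}]=\chi_i\hh^i_t(\theb)$ for all $\theb$. Also, $\E\max_{\theb}|h^i_t(\theb)|^4<\infty$.
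\end{assum}

Assumption~\ref{a1} holds for gradient descent with a small $\eta$ on smooth strongly convex losses with minimizers $\ab_i$. It excludes persistent gradient noise. Assumption~\ref{a2} allows any law for the RIS--PS link. It holds when the ratio of direct to reflected variance is common to the clients, for instance when direct links are blocked. Assumption~\ref{a3} covers perfect estimates, and it covers independent Gaussian links with additive Gaussian errors of any variance when direct links are blocked.

Define the \emph{base amplitude} and the \emph{steering gain} of client $i$ by
\begin{equation}
\mu_i=\chi_i\sqrt{P_i}\,\E|\hh^i_t(\theb^\circ)|,\qquad
b_i=p_i\Big(\chi_i\sqrt{P_i}\,\E\max_{\theb}|\hh^i_t(\theb)|-\mu_i\Big).
\end{equation}
The system is \emph{balanced} if all $b_i$ equal a common value $b\ge0$. ROAR-Fed is balanced when the fading statistics agree up to scale and the budgets $P_i$ offset the path losses. More generally, if the gains at $p_i=1$ are $b_i^{(1)}>0$, then
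\begin{equation}\label{eq:fix}
p_i=\min_j b_j^{(1)}\big/\,b_i^{(1)}
\end{equation}
balances the system without changing any power budget.

Let $r_i(\w)=\|\w-\ab_i\|$ and $\ub_i(\w)=(\ab_i-\w)/r_i(\w)$. At $\w=\ab_i$, we let $\ub_i$ stand for the closed unit ball. Let $Y_i$ have the law of $|\hh^i_t(\theb_t)|^2/(\rho_i\nu_t)$ given $S_t=i$. For $q\in[0,1]$, set
\begin{equation}\label{eq:omega}
\frac1{\omega_i(q)}=\int_0^\infty e^{-(1-q)s}\,\Pb(Y_i>qs)\,ds .
\end{equation}
Finally, define the following functions of $\w$:
\begin{equation}\label{eq:field}
\lambda_i=\frac{\alpha_i^2r_i^2}{P_i\rho_i},\qquad
q_i=\frac{\lambda_i}{\sum_j\lambda_j},\qquad
\pi_i=\frac{q_i\,\omega_i(q_i)}{\sum_jq_j\,\omega_j(q_j)},\qquad
\gamma_i=\mu_i+b_i\pi_i,\qquad
V=\sum_i\gamma_i\ub_i .
\end{equation}
We will see that $\pi_i$ is the frequency with which $i$ is the straggler, and that $V$ is the mean field of the algorithm. A \emph{zero} of $V$ is a point with $\0\in V(\w)$.

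Below, $\E_t$ and $\Pb_t$ condition on the history before round $t$, which includes $\w_t$ and $S_t$. The constants $c,C>0$ may change from line to line. They depend on the system, but not on $t$, $\w_0$ or the schedule.

\begin{theorem}[Limit under Balanced Links]\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold and let the system be balanced. Then $V$ has exactly one zero $\w_*$, and $\w_t\to\w_*$ almost surely for every admissible schedule. Moreover, there is a constant $\bar\beta$ such that every schedule with $\beta_0\ge\bar\beta$ satisfies
\begin{equation}\label{eq:rate}
\min_{t<T}\E\,\ell(\|\w_t-\w_*\|)\le
\underbrace{\frac{C\|\w_0-\w_*\|^2}{\sum_{t<T}\beta_t^{-1}}}_{\text{initialization error}}+
\underbrace{\frac{C\sum_{t<T}\beta_t^{-2}}{\sum_{t<T}\beta_t^{-1}}}_{\text{noise, fading and steering error}},
\end{equation}
where $\ell(x)=\min(x,x^2)$. For $\beta_t=\sqrt T$, the bound is $\mathcal O(1/\sqrt T)$.
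\end{theorem}

The proof uses four lemmas. The first describes what steering does to the fading law. Its conditioning step adapts a classical argument for maxima of real Gaussians \cite{ylvisaker,cck}.

\begin{lemma}\label{lem:omega}
The function $\omega_i$ is continuous on $[0,1]$ and $C^1$ on $(0,1]$, with $\omega_i(0)=1$ and $\omega_i(1)=1/\E Y_i>0$. For $0<q<1$,
\begin{equation}\label{eq:ombounds}
\max\Big(1-q,\frac1{\E Y_i}\Big)\le\omega_i(q)\le1,\qquad 0\le-\frac{\omega_i'(q)}{\omega_i(q)}\le\frac1{1-q}.
\end{equation}
\end{lemma}

\begin{proof}
Given $\widehat\h_{RB,t}$ and the coin, $Y_i$ is the maximum of $|X_{\theb}|^2$ over $\mathcal C$ or over $\{\theb^\circ\}$, where the $X_{\theb}$ are jointly circular Gaussians of unit variance. It is positive and at most the squared norm of a standard Gaussian vector in $\mathbb C^{N+1}$. Hence $\E Y_i^2<\infty$. The regularity and the endpoint values follow from \eqref{eq:omega} by dominated convergence, substituting $y=qs$ when $q>0$.

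We claim that $J(y)=e^y\Pb(Y_i>y)$ is nondecreasing. Consider first a finite family $X_1,\dots,X_n$. After removing variables that are proportional to others, ties in modulus have probability zero. Fix $k$ and write $X_l=c_lX_k+W_l$, where $|c_l|\le1$ and $(W_l)$ is independent of $X_k$. By circular symmetry, given $|X_k|^2=s$, index $k$ attains the maximum with probability
\[
J_k(s)=\Pb\big(|c_l+W_l/\sqrt s|\le1\text{ for all }l\big).
\]
The unit disc is convex and contains $c_l$, so $J_k$ is nondecreasing. Therefore
\[
e^y\,\Pb\big(\max_k|X_k|^2>y\big)=\sum_k\int_0^\infty e^{-s}J_k(y+s)\,ds
\]
is nondecreasing. The claim follows by taking increasing finite subsets with dense union in $\mathcal C$, and then averaging over $\widehat\h_{RB,t}$ and the coin.

Consequently $1/\omega_i(q)=\int_0^\infty e^{-s}J(qs)\,ds$ is nondecreasing. On the other hand,
\begin{equation}\label{eq:leave}
(1-q)/\omega_i(q)=1-\E\, e^{-(1-q)Y_i/q}
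\end{equation}
is nonincreasing and at most one. These facts give \eqref{eq:ombounds}.
\end{proof}

Let $Q(\w)$ be the stochastic matrix with off-diagonal entries $Q_{ij}=q_j/\omega_i(q_i)$. Since $\pi_iQ_{ij}$ is symmetric in $i$ and $j$, the vector $\pi$ is stationary for $Q$. The next lemma shows that each client pulls toward its own minimizer at nearly full power, and that the straggler nearly follows $Q$.

\begin{lemma}\label{lem:round}
We have $\E_t\|\y_t\|^4\le C$, and there are vectors $\Ub^i_t$ such that
\begin{gather}
\E_t\y_t=\sum_i(\mu_i+b_i\ind{S_t=i})\Ub^i_t,\qquad \|\Ub^i_t\|\le1,\qquad
\|\Ub^i_t-\ub_i(\w_t)\|\le\frac{C}{\beta_tr_i(\w_t)}\ \text{ if }\w_t\ne\ab_i,\label{eq:drift}\\
\big|\Pb_t(S_{t+1}=j)-Q_{S_tj}(\w_t)\big|\le C/\beta_t .\label{eq:chain}
\end{gather}
\end{lemma}

\begin{proof}
The moment bound follows from the power constraint and Assumption~\ref{a3}. By Jensen's inequality, $R_i=\sqrt{P_i}|\hh^i_t(\theb_t)|$ also has a bounded fourth moment. Put $\bar\tau_i=\beta_t\alpha_ir_i/R_i$ and $K=1/(1-\kappa)$. Note that $k\kappa^k/(1-\kappa^k)\le K-1$ for $k\ge1$.

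\emph{Step counts.} Fix a client with $r>0$ and drop its index. Write $\w_{t,k}-\w_t=r(\ub+\epsb_k)$, where $\|\epsb_k\|\le\kappa^k$. Then $\tau$ is the first $k\ge1$ with $k\ge\bar\tau\|\ub+\epsb_k\|$. From $\tau\ge\bar\tau(1-\kappa^\tau)$ we get
\[
\tau\ge\bar\tau/K,\qquad \bar\tau-\tau\le\bar\tau\kappa^\tau\le K.
\]
If $k=\tau-1\ge1$, then $k<\bar\tau(1+\kappa^k)$, and so $k-\bar\tau\le k\kappa^k\le K-1$. Thus $|\tau-\bar\tau|\le K$. This also holds when $r=0$, since then $\tau=1$.

\emph{Drift.} The real vector $\vb=\hh_t(\theb_t)\x_t=R(\bar\tau/\tau)(\ub+\epsb_\tau)$ satisfies $\|\vb\|\le R$ and
\[
\|\vb-R\ub\|\le\frac{2KR}{\tau}\le\frac{2K^2R^2}{\beta_t\alpha r}.
\]
(If $r=0$, then $\vb=\0$.) By Assumption~\ref{a3}, client $i$ contributes $\chi_i\E_t\vb_i$ to $\E_t\y_t$. Given $\widehat\h_{RB,t}$, the phase $\theb_t$ is independent of the estimates of every client other than $S_t$. Hence $\chi_i\E_tR_i=\mu_i+b_i\ind{S_t=i}$. Taking $\Ub^i_t=\E_t\vb_i/\E_tR_i$ proves \eqref{eq:drift}.

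\emph{Straggler.} Let $S_t=i$ and $Z_j=|\hh^j_t(\theb_t)|^2/(\rho_j\nu_t)$. The $Z_j$ with $j\ne i$ are i.i.d.\ unit exponentials, independent of $(Z_i,\nu_t)$. Since $\bar\tau_j^2=\beta_t^2\lambda_j/(\nu_tZ_j)$, the largest $\bar\tau_j$ belongs to the smallest $Z_j/q_j$. The minimum of $Z_j/q_j$ over $j\neq i$ is exponential with rate $1-q_i$. Independently of its value, it is attained at $j$ with probability $q_j/(1-q_i)$. By \eqref{eq:leave}, $\arg\max_j\bar\tau_j$ therefore has law $Q_{i\cdot}$.

This index equals $S_{t+1}$ unless the two largest values are within $2K$. In that case some $j\ne i$ has $|\bar\tau_j-\tau'_j|\le2K$, where $\tau'_j=\max_{l\ne j}\bar\tau_l$. Condition on $\nu_t$ and $(Z_l)_{l\ne j}$. Then $\bar\tau_j$ is zero or has a distribution function $e^{-A/s^2}$ with $A>0$, whose density is at most $1/s$. So the event has conditional probability at most $8K/\tau'_j$; this bound is trivial if $\tau_j'<4K$. As $m\ge3$, some $l\ne j$ has $r_l\ge c$. Hence $\E_t[1/\tau'_j]\le\E_tR_l/(\beta_t\alpha_lr_l)\le C/\beta_t$, which proves \eqref{eq:chain}.
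\end{proof}

The key step is the following. It holds for arbitrary weights $\alpha_i$, powers and service probabilities.

\begin{lemma}[Monotonicity]\label{lem:mono}
The map $H=-\sum_i\pi_i\ub_i$ is continuous, and $\ip{H(\w)-H(\w')}{\w-\w'}\ge0$ for all $\w,\w'$.
\end{lemma}

\begin{proof}
Continuity holds because $\pi_i$ is continuous and vanishes at $\ab_i$. Away from the points $\ab_j$, regard $\pi$ as a function of $r_1,\dots,r_m$, and let $B_{ji}=r_i\,\partial\pi_j/\partial r_i$. We first show that
\begin{equation}\label{eq:B}
B_{ii}\le2\pi_i,\qquad B_{ji}\le0\quad(j\ne i),\qquad \sum_jB_{ji}=0 .
\end{equation}
The last relation holds because $\sum_j\pi_j=1$. Fix $i$, and write $\omega_j=\omega_j(q_j)$ and $s_j=-\omega_j'(q_j)/\omega_j$. Since $\partial\log q_j/\partial\log\lambda_i=\ind{j=i}-q_i$, we have $\partial\log(q_j\omega_j)/\partial\log\lambda_i=A_j-q_i$, where by \eqref{eq:ombounds}
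\[
A_i=1-q_i(1-q_i)s_i\in[1-q_i,1],\qquad
A_j=q_iq_js_j\in\Big[0,\frac{q_iq_j}{1-q_j}\Big]\quad(j\ne i).
\]
As $\lambda_i$ is proportional to $r_i^2$, it follows that $B_{ji}=2\pi_j\sum_k\pi_k(A_j-A_k)$. In particular, $B_{ii}\le2\pi_i$. For $j\ne i$, put $\bar q=1-q_i-q_j$. Using $\omega_k\le1$ and $A_k\ge0$ for $k\ne i,j$, we obtain
\begin{align*}
\sum_kq_k\omega_k(A_j-A_k)&\le A_j(q_i\omega_i+\bar q)-q_i\omega_iA_i\\
&\le\frac{q_iq_j(q_i\omega_i+\bar q)}{1-q_j}-q_i\omega_i(1-q_i)
=\frac{q_i\bar q\,(q_j-\omega_i)}{1-q_j}\le0,
\end{align*}
because $\omega_i\ge1-q_i\ge q_j$. This proves \eqref{eq:B}.

Let $\nb$ be a unit vector and $x_i=\ip{\nabla r_i}{\nb}\in[-1,1]$. By \eqref{eq:B}, $x_i\sum_jB_{ji}x_j\ge-B_{ii}(|x_i|-x_i^2)$. Differentiating $H=\sum_i\pi_i\nabla r_i$ gives
\begin{align*}
\ip{\nb}{DH\,\nb}&=\sum_i\frac1{r_i}\Big[\pi_i(1-x_i^2)+x_i\sum_jB_{ji}x_j\Big]\\
&\ge\sum_i\frac{\pi_i}{r_i}\big[1-x_i^2-2(|x_i|-x_i^2)\big]
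=\sum_i\frac{\pi_i}{r_i}(1-|x_i|)^2\ge0 .
\end{align*}
Along any line with direction $\nb$, the continuous function $\ip{H}{\nb}$ thus has a nonnegative derivative outside a finite set. Hence it is nondecreasing.
\end{proof}

The factor $2$ in \eqref{eq:B} comes from the Rayleigh law. It is the largest factor for which the last bracket is nonnegative on $[-1,1]$.

The final lemma averages out the memory of the straggler. It is the Poisson equation method of stochastic approximation \cite{bmp}.

\begin{lemma}\label{lem:avg}
Let $f=(f_1,\dots,f_m):\Rb^d\to\Rb^m$ be Lipschitz and $\bar f=\sum_i\pi_if_i$. There is a Lipschitz map $g$ with $\|g\|\le C\|f\|$ pointwise such that $\Gamma_t=g_{S_t}(\w_t)/\beta_t$ satisfies
\begin{equation}\label{eq:avg}
\frac{f_{S_t}(\w_t)}{\beta_t}+\Gamma_{t+1}-\Gamma_t=\frac{\bar f(\w_t)+D_t}{\beta_t}+e_t,\qquad
|e_t|\le\frac{C(\|f(\w_t)\|+\|\y_t\|)}{\beta_t^2}.
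\end{equation}
Here $D_t=g_{S_{t+1}}(\w_t)-\E_tg_{S_{t+1}}(\w_t)$, and $C$ may depend on $f$.
\end{lemma}

\begin{proof}
For every $\w$, at least $m-1$ of the $r_i$ exceed $c(1+\|\w\|)$. So $q(\w)$ lies in the compact set of probability vectors with at least $m-1$ entries no smaller than some $c>0$. On this set, $Q$ and $\pi$ are Lipschitz in $q$ by Lemma~\ref{lem:omega}. A state $j$ with $q_j>0$ can be reached in one step from every other state, so $Q$ fixes only constant vectors. Hence $\mathbf I-Q+\mathbf 1\pi^{\mathsf T}$ is invertible, and its inverse is bounded and Lipschitz in $q$.

Set $g=(\mathbf I-Q+\mathbf 1\pi^{\mathsf T})^{-1}f$, so that $g-Qg=f-\bar f\,\mathbf 1$. Since $\|Dq(\w)\|\le C/(1+\|\w\|)$ and $f$ grows at most linearly, $g$ is Lipschitz. Because $0\le\beta_t^{-1}-\beta_{t+1}^{-1}\le\beta_t^{-2}$, replacing $\Gamma_{t+1}$ by $g_{S_{t+1}}(\w_t)/\beta_t$ causes an error of the size allowed for $e_t$. Finally, \eqref{eq:chain} gives $g_{S_{t+1}}(\w_t)=D_t+(Qg)_{S_t}(\w_t)+\mathcal O(\|f(\w_t)\|/\beta_t)$.
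\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: The zero.} For $\varepsilon>0$, map $\w$ to the average of the $\ab_i$ with weights proportional to $\gamma_i/\max(r_i,\varepsilon)$. By Brouwer's theorem, this map has a fixed point in the convex hull of the $\ab_i$. There, $\sum_i\gamma_i(\ab_i-\w)/\max(r_i,\varepsilon)=\0$. A limit point of these fixed points as $\varepsilon\to0$ is a zero of $V$. Every zero is a weighted average of the $\ab_i$, and so lies in their convex hull. These two facts do not use balance.

Under balance, $-V=\partial\Phi+bH$ with $\Phi=\sum_i\mu_ir_i$. The function $\Phi$ is strictly convex because the $\ab_i$ are not collinear. If $\w_*$ is a zero, Lemma~\ref{lem:mono} therefore gives
\begin{equation}\label{eq:inward}
\ip{\w-\w_*}{\vb}<0\qquad\text{for all }\w\ne\w_*,\ \vb\in V(\w).
\end{equation}
So $\w_*$ is unique. Let $I=\{i:\ab_i\ne\w_*\}$. The Hessian $\sum_{i\in I}\mu_i(\mathbf I-\ub_i\ub_i^{\mathsf T})/r_i$ is positive definite at $\w_*$, since otherwise all $\ab_i$ would lie on a line through $\w_*$. Thus $\Phi$ is strongly convex near $\w_*$, and there the left side of \eqref{eq:inward} is at most $-c\|\w-\w_*\|^2$.

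\emph{Step 2: A Lipschitz bound on the drift.} Fix a small $\varepsilon>0$ and let $\phi_i=\min(1,r_i/\varepsilon)$. Define
\[
\psi_i(\w)=\phi_i\ip{\w-\w_*}{\ub_i}+(1-\phi_i)\|\w-\w_*\|\quad(i\in I),\qquad
\psi_i(\w)=-r_i(\w)\quad(i\notin I).
\]
Each $\psi_i$ is Lipschitz, and $|\psi_i(\w)|\le\|\w-\w_*\|$. The ratio $\|\w-\w_*\|/\max(r_i,\varepsilon)$ is bounded, and $\|\w-\w_*\|=r_i$ for $i\notin I$. So \eqref{eq:drift} gives
\begin{equation}\label{eq:major}
\ip{\w_t-\w_*}{\Ub^i_t}\le\psi_i(\w_t)+C/\beta_t .
\end{equation}
Let $\Psi=\sum_i\gamma_i\psi_i$. On the $\varepsilon$-ball around $\ab_i$, $i\in I$,
\[
\Psi(\w)\le\gamma_i\|\w-\w_*\|+\sum_{j\ne i}\gamma_j\ip{\w-\w_*}{\ub_j}.
\]
The right side does not depend on $\varepsilon$ and is continuous at $\ab_i$. Its value there is $\max_{\vb\in V(\ab_i)}\ip{\ab_i-\w_*}{\vb}<0$. We may therefore fix $\varepsilon$ so that these balls exclude $\w_*$ and $\Psi<0$ on them. Outside the balls, $\Psi(\w)=\ip{\w-\w_*}{V(\w)}$, which is at most $-c\|\w-\w_*\|$ for large $\w$. Step~1 and compactness now give $\Psi(\w)\le-c\,\ell(\|\w-\w_*\|)$ everywhere.

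\emph{Step 3: Descent.} Apply Lemma~\ref{lem:avg} to $f_j=\sum_i\mu_i\psi_i+b\psi_j$, for which $\bar f=\Psi$. Put $x_t=\|\w_t-\w_*\|$ and $L_t=x_t^2/2+\Gamma_t$. Since $|\Gamma_t|\le Cx_t/\beta_t$, we have $-C\beta_t^{-2}\le L_t\le x_t^2+C\beta_t^{-2}$. By \eqref{eq:drift} and \eqref{eq:major},
\[
\E_tx_{t+1}^2/2\le x_t^2/2+f_{S_t}(\w_t)/\beta_t+C/\beta_t^2 .
\]
Adding \eqref{eq:avg} yields $\E_tL_{t+1}\le L_t-c\,\ell(x_t)/\beta_t+C(1+x_t)/\beta_t^2$. As $x_t\le1+\ell(x_t)$, there is a constant $\bar\beta$ such that, for $\beta_t\ge\bar\beta$ and new constants,
\begin{equation}\label{eq:descent}
\E_tL_{t+1}\le L_t-c\,\ell(x_t)/\beta_t+C/\beta_t^2 .
\end{equation}
Taking expectations and summing proves \eqref{eq:rate}.

The Robbins--Siegmund theorem \cite{rs} states the following. If $L_t$ is adapted and bounded below, and $\E_tL_{t+1}\le L_t-A_t+\epsilon_t$ with adapted $A_t\ge0$ and summable constants $\epsilon_t\ge0$, then almost surely $L_t$ converges and $\sum_tA_t<\infty$. For an admissible schedule, \eqref{eq:descent} holds for all large $t$. Hence $L_t$ converges, so $x_t$ is bounded, $\Gamma_t\to0$, and $x_t$ converges. Its limit is zero because $\sum_t\ell(x_t)/\beta_t<\infty$ and $\sum_t1/\beta_t=\infty$.
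\end{proof}

The limit $\w_*$ does not depend on $\eta$, on $\sigma_c$, or on the curvature of the losses. In general it does not minimize $F$. For $F_i=\frac{c_i}2\|\w-\ab_i\|^2$, varying the $c_i$ moves the minimizer of $F$ over the whole relative interior of the convex hull of the $\ab_i$, while $\w_*$ stays fixed. This is consistent with \cite{roar}, whose bound requires every channel gain to exceed a multiple of $\beta_t$.

We next describe the role of the RIS size. As a reference case, take identical links, $p_i=1$, blocked direct links, continuous phases, and entries of $\widehat\h_{RB,t}$ of equal modulus. Steering then adds $N$ amplitudes coherently, so $\mu+b=\sqrt N\mu$.

\begin{corollary}[From the Median to Least Cubes]\label{cor:many}
Consider systems as in Theorem~\ref{thm:main} with identical links and powers, $\alpha_i=1/m$, $m\to\infty$ and $b/(m\mu)\to s\in[0,\infty]$. Suppose that the $\ab_i$ lie in a fixed ball, and that their empirical law converges weakly to the law of a random vector $\ab$ not supported on a line. If $s<\infty$, then $\w_*$ converges to the unique solution of
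\begin{equation}\label{eq:many}
\0\in\partial\,\E\|\w-\ab\|+s\,\frac{\nabla\,\E\|\w-\ab\|^3}{3\,\E\|\w-\ab\|^2}.
\end{equation}
For $s=0$, this is the geometric median. If $s=\infty$, then $\w_*$ converges to the minimizer of $\E\|\w-\ab\|^3$. In the reference case, $s=\lim\sqrt N/m$.
\end{corollary}

\begin{proof}
On bounded sets $q_i=\mathcal O(1/m)$, so $\sum_i|\pi_i-q_i|=\mathcal O(1/m)$ because $1-q_i\le\omega_i\le1$. Hence $H$ converges locally uniformly to the fraction $H_\infty$ in \eqref{eq:many}, which is therefore monotone. Also, $\Phi/(m\mu)$ converges locally uniformly to the strictly convex function $\E\|\w-\ab\|$. The vector $-bH(\w_*)/(m\mu)$ is a subgradient of $\Phi/(m\mu)$ at $\w_*$, so its norm is at most one. Every limit point of the bounded sequence $\w_*$ thus satisfies \eqref{eq:many} if $s<\infty$, and $H_\infty=\0$ if $s=\infty$. In each case strict convexity makes the solution unique.
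\end{proof}

This gives a precise form to the fairness suggested in \cite{roar}: a large RIS penalizes the distance to each client by its cube. The price is a loss of robustness.

\begin{corollary}[Outlier Threshold]\label{cor:out}
In Theorem~\ref{thm:main}, let $\|\ab_m\|\to\infty$ with everything else fixed. If $\mu_m+b<\sum_{i<m}\mu_i$, then $\w_*$ stays bounded. If $\mu_m+b>\sum_{i<m}\mu_i$, then $\liminf\|\w_*\|/\|\ab_m\|>0$. In the reference case, the threshold is $N=(m-1)^2$.
\end{corollary}

\begin{proof}
If $\|\w_*\|\to\infty$ along a subsequence, then $\ub_i(\w_*)-\ub_1(\w_*)\to\0$ for $i<m$. The condition $\0\in V(\w_*)$ then forces $\sum_{i<m}\mu_i\le\mu_m+b$. If $\|\w_*\|/\|\ab_m\|\to0$ along a subsequence, then $q_m(\w_*)\to1$, and $\pi_m(\w_*)\to1$ by \eqref{eq:ombounds}. Since $\gamma_m\le\sum_{i<m}\gamma_i$ at any zero other than $\ab_m$, we get $\mu_m+b\le\sum_{i<m}\mu_i$.
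\end{proof}

\section{Results for Unbalanced Links}
Balance is necessary for $-V$ to be monotone for all data. Suppose that $b_i>b_j$. On a line, put $\ab_j$ at $0$ and the other minimizers in $[-2,-1]$. Take $\alpha_i/\alpha_j$ small, and $\alpha_k/\alpha_i$ small for $k\neq i,j$. At a point $w>0$ of this line, $-V=\sum_k\mu_k+\sum_kb_k\pi_k$. Now $\pi_i$ is close to one for small $w$, and $\pi_j$ is close to one at $w=1$. So $-V$ decreases between these two points, and this persists when the $\ab_k$ are moved slightly off the line.

Convergence itself can also fail.

\begin{theorem}[One Weak Link]\label{thm:no}
Consider four clients with statistically identical links that satisfy Assumptions~\ref{a2} and~\ref{a3}. Let $p_i=1$, let the steering gains be positive, and let $\sigma_c>0$. Let the clients run gradient descent on $F_i=\frac12\|\w-\ab_i\|^2$ in $\Rb^2$ with $\eta\in(0,1)$. There are weights $\alpha_i$, minimizers $\ab_i$ and powers $P_1=P_2=P_3>P_4$ with the following property. For every $\w_0$ and every admissible schedule, almost surely $\w_t$ is bounded and does not converge.
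\end{theorem}

\begin{proof}
Let $\mu,b$ be the base amplitude and steering gain at unit power, and let $Y,\omega$ denote the common $Y_i,\omega_i$. Put
\[
\eb_1=(1,0),\quad \eb_2=\Big(-\frac12,-\frac{\sqrt3}2\Big),\quad \eb_3=\Big(-\frac12,\frac{\sqrt3}2\Big),\quad
(k_1,k_2,k_3)=\Big(2+\frac7{\sqrt3},\,1+\frac{14}{\sqrt3},\,1\Big),
\]
so that $\sum_i\eb_i=\0$ and $\sum_ik_i\eb_i=(1,-7)$. With $\zb_4=(1,-5)$ and a small $\delta>0$, choose
\[
(\ab_1,\ab_2,\ab_3,\ab_4)=(\eb_1,10\eb_2,10\eb_3,\delta\zb_4),\qquad (P_1,P_2,P_3,P_4)=(1,1,1,\delta^3),
\]
and determine the weights by
\[
\frac{\alpha_i^2\|\ab_i\|^2}{\alpha_4^2}=\frac{18\mu k_i}{5b\,\E Y},\qquad i\le3 .
\]
Assumption~\ref{a1} holds. With $\Phi_0=\mu(r_1+r_2+r_3)$,
\begin{equation}\label{eq:Vex}
V=-\partial\Phi_0+b\sum_{i\le3}\pi_i\ub_i+\delta^{3/2}(\mu+b\pi_4)\ub_4 .
\end{equation}
The unique minimizer of $\Phi_0$ is $\0$, where its Hessian is $M=\frac{3\mu}{20}\mathrm{diag}(1,7)$. In Steps 1 and 2 the constants do not depend on $\delta$, and $\asymp$ denotes equality up to constant factors.

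\emph{Step 1: The field near the origin.} Write $\w=\delta\zb$. For $i\le3$,
\begin{equation}\label{eq:ratio}
\frac{\pi_i}{\pi_4}=\frac{\lambda_i}{\lambda_4}\,\frac{\omega(q_i)}{\omega(q_4)},\qquad
\frac{\lambda_i}{\lambda_4}=\frac{\delta\,\alpha_i^2r_i^2}{\alpha_4^2\|\zb-\zb_4\|^2}.
\end{equation}
By Lemma~\ref{lem:omega}, $\omega'$ is bounded. As $\delta\to0$, it follows that $\omega(q_i)/\omega(q_4)\to\E Y$ and $b\pi_i/\delta\to18\mu k_i/(5\|\zb-\zb_4\|^2)$, in $C^1$ on compact subsets of $\{\zb\ne\zb_4\}$. In the same sense,
\[
\frac{V(\delta\zb)}{\delta}\to V_0(\zb)=-M\Big(\zb-\frac{8\zb^\circ}{\|\zb-\zb_4\|^2}\Big),\qquad \zb^\circ=(3,-3).
\]
A zero of $V_0$ has the form $s\zb^\circ$ with $s(8+18(s-1)^2)=8$. This gives $s=1$ or $s(1-s)=4/9$, and the latter is impossible. At the only zero $\zb^\circ$,
\[
DV_0(\zb^\circ)=\frac{3\mu}{40}\begin{pmatrix}-5&-3\\21&7\end{pmatrix}.
\]
The trace and determinant are positive, so both eigenvalues have positive real part.

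\emph{Step 2: $V$ has one zero, and it repels.} Take zeros $\w=\delta\zb$ of $V$ along any sequence $\delta\to0$. They exist and are bounded, by Step~1 of the proof of Theorem~\ref{thm:main}. If a subsequence of the $\w$ had a nonzero limit, then $\pi_4\to1$ along it, and \eqref{eq:Vex} would make that limit a minimizer of $\Phi_0$. So $\w\to\0$. By \eqref{eq:ombounds},
\[
\frac{\pi_2}{\pi_3}\ge\frac{q_2(1-q_2)}{q_3}\ge\frac{\lambda_2(\lambda_1+\lambda_3)}{\lambda_3(\lambda_1+\lambda_2+\lambda_3)}\longrightarrow\frac{k_2(k_1+k_3)}{k_3(k_1+k_2+k_3)}>3 .
\]
A combination of $\eb_1,\eb_2,\eb_3$ vanishes only if its coefficients are equal. Since $\ub_i\to\eb_i$, we get $\|\sum_{i\le3}\pi_i\ub_i\|\asymp1-\pi_4$. Also $\|\nabla\Phi_0(\w)\|\asymp\|\w\|$. So \eqref{eq:Vex} gives $\pi_4\to1$, and then \eqref{eq:ratio} and \eqref{eq:ombounds} give $1-\pi_4\asymp\delta\|\zb-\zb_4\|^{-2}$. Using \eqref{eq:Vex} again,
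\[
\|\zb\|\le C\big(\|\zb-\zb_4\|^{-2}+\sqrt\delta\big),\qquad
\|\zb-\zb_4\|^{-2}\le C\big(\|\zb\|+\sqrt\delta\big).
\]
Hence $\zb$ stays bounded and away from $\zb_4$, and Step~1 gives $\zb\to\zb^\circ$. By the $C^1$ convergence, $\zb\mapsto V(\delta\zb)$ is injective on a fixed ball around $\zb^\circ$ for small $\delta$. We can therefore fix $\delta$ so that $V$ has exactly one zero $\w^\circ$, different from all $\ab_i$, and both eigenvalues of $DV(\w^\circ)$ have positive real part.

\emph{Step 3: A limit must equal $\w^\circ$.} The martingale series $\sum_t(\y_t-\E_t\y_t)/\beta_t$ converges almost surely. So does $\sum_t(\ind{S_t=i}-\pi_i(\w_t))/\beta_t$, by Lemma~\ref{lem:avg} with $f_j=\ind{j=i}$. Suppose that $\w_t\to\w_\infty$, and form time averages with weights $1/\beta_t$. The average of $\E_t\y_t$ tends to $\0$, and that of $\ind{S_t=i}$ tends to $\pi_i(\w_\infty)$. In \eqref{eq:drift}, $\Ub^i_t\to\ub_i(\w_\infty)$ if $\ab_i\ne\w_\infty$, and $\|\Ub^i_t\|\le1$ in any case. Hence $\0\in V(\w_\infty)$.

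\emph{Step 4: The limit $\w^\circ$ has probability zero.} Results of this type go back to \cite{pemantle}; we give a direct argument. By Lyapunov's theorem, there is an inner product $\ip{\cdot}{\cdot}_\circ$ with $\ip{\vb}{DV(\w^\circ)\vb}_\circ>0$ for $\vb\ne\0$. So $\ip{\w-\w^\circ}{V(\w)}_\circ\ge0$ on a ball around $\w^\circ$ that contains no $\ab_i$. Let $\mathcal B$ be the concentric ball of half the radius. Apply Lemma~\ref{lem:avg} coordinatewise to bounded Lipschitz maps $f_j$ that equal $\sum_i\mu_i\ub_i+b_j\ub_j$ on $\mathcal B$. Put $\vb_t=\w_t-\w^\circ+\Gamma_t$ and $\epsb_t=\y_t-\E_t\y_t+D_t$. When $\w_t\in\mathcal B$ and $t$ is large, \eqref{eq:drift} and \eqref{eq:avg} give
\[
\vb_{t+1}=\vb_t+\frac{V(\w^\circ+\vb_t)+\epsb_t}{\beta_t}+\mathcal O\Big(\frac{1+\|\y_t\|}{\beta_t^2}\Big).
\]
Let $\nb_t=\vb_t/\|\vb_t\|_\circ$, or a fixed unit vector if $\vb_t=\0$. Taking the inner product with $\nb_t$,
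\[
\|\vb_{t+1}\|_\circ\ge\|\vb_t\|_\circ+\ip{\nb_t}{\epsb_t}_\circ/\beta_t-C(1+\|\y_t\|)/\beta_t^2 .
\]
Let $\mathcal E_n$ be the event that $\w_t\in\mathcal B$ for all $t\ge n$ and $\w_t\to\w^\circ$. For large $n$, summing shows that on $\mathcal E_n$,
\begin{equation}\label{eq:trap}
X_n:=\sum_{t\ge n}\frac{\ip{\nb_t}{\epsb_t}_\circ}{\beta_t}\le C\sum_{t\ge n}\frac{1+\|\y_t\|}{\beta_t^2}.
\end{equation}
Given the past, $\epsb_t$ is centered, has a bounded fourth moment, and is the sum of $\z_t$ and a term independent of $\z_t$. Put $s_n^2=\sum_{t\ge n}\beta_t^{-2}$. Then $\E_nX_n=0$ and $\E_nX_n^2\asymp s_n^2$, and Burkholder's inequality gives $\E_nX_n^4\le Cs_n^4$. By H\"older's inequality, $\E_n|X_n|\ge(\E_nX_n^2)^{3/2}(\E_nX_n^4)^{-1/2}\ge cs_n$. Using \eqref{eq:trap} on $\mathcal E_n$ and the Cauchy--Schwarz inequality on its complement,
\[
cs_n\le\E_n\max(X_n,0)\le Cs_n^2+Cs_n\sqrt{1-\Pb_n(\mathcal E_n)} .
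\]
Since $s_n\to0$, we get $\Pb_n(\mathcal E_n)\le1-c$ for all large $n$. For fixed $k\le n$ we have $\mathcal E_k\subset\mathcal E_n$, and $\Pb_n(\mathcal E_k)$ tends to the indicator of $\mathcal E_k$ by L\'evy's zero--one law. Hence $\Pb(\mathcal E_k)=0$ for every $k$. Together with Step~3, this proves non-convergence.

\emph{Step 5: Boundedness.} By \eqref{eq:drift}, there is $R$ such that $\ip{\w_t}{\E_t\y_t}\le0$ whenever $\|\w_t\|\ge R$. The function $W(\w)=\max(\|\w\|-R,0)^2$ has a Lipschitz gradient, so $\E_tW(\w_{t+1})\le W(\w_t)+C/\beta_t^2$. By the Robbins--Siegmund theorem, $W(\w_t)$ is almost surely bounded.
\end{proof}

The failure is caused by the steering rule. For the same clients and powers, Theorem~\ref{thm:main} gives almost sure convergence if the RIS is frozen ($p_i=0$), and also if it is steered with the probabilities \eqref{eq:fix}.

\section{Conclusion}
We have determined what OTA-FL learns when local steps adapt to an active power constraint and an RIS follows the straggler. Under Rayleigh fading and balanced links, the mean field is monotone and the model has a unique limit. The size of the RIS moves this limit from a median toward a least-cubes center, and can remove its robustness to an outlier. With one weak link the model may never settle, and one coin toss per round restores convergence. Persistent gradient noise, losses with several local minima, and other fading laws remain open.

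\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{amiri} M. M. Amiri and D. G\"und\"uz, ``Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{yang} H. Yang, P. Qiu, J. Liu, and A. Yener, ``Over-the-air federated learning with joint adaptive computation and power control,'' in \emph{IEEE ISIT}, 2022, arXiv:2205.05867.
\bibitem{charles} J. Mao, H. Yang, P. Qiu, J. Liu, and A. Yener, ``CHARLES: Channel-quality-adaptive over-the-air federated learning over wireless networks,'' arXiv:2205.09330, 2022.
\bibitem{roar} J. Mao and A. Yener, ``ROAR-Fed: RIS-assisted over-the-air adaptive resource allocation for federated learning,'' in \emph{IEEE ICC}, 2023, arXiv:2309.09883.
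\bibitem{journal} J. Mao and A. Yener, ``Adaptive personalized over-the-air federated learning with reflecting intelligent surfaces,'' arXiv:2412.03514, 2024.
\bibitem{abrar} M. F. Ul Abrar and N. Michelusi, ``Biased over-the-air federated learning under wireless heterogeneity,'' arXiv:2403.19849, 2024.
\bibitem{sun} Z. Sun, Z. Zhang, Z. Xu, G. Joshi, P. Sharma, and E. Wei, ``Debiasing federated learning with correlated client participation,'' arXiv:2410.01209, 2024.
\bibitem{cho} Y. J. Cho, J. Wang, and G. Joshi, ``Towards understanding biased client selection in federated learning,'' in \emph{AISTATS}, 2022.
\bibitem{rush} Z. Charles and K. Rush, ``Iterated vector fields and conservatism, with applications to federated learning,'' arXiv:2109.03973, 2021.
\bibitem{pillutla} K. Pillutla, S. M. Kakade, and Z. Harchaoui, ``Robust aggregation for federated learning,'' arXiv:1912.13445.
\bibitem{sifaou} H. Sifaou and G. Y. Li, ``Over-the-air federated learning under Byzantine attacks,'' arXiv:2205.02949, 2022.
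\bibitem{cardot} H. Cardot, P. C\'enac, and P.-A. Zitt, ``Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm,'' \emph{Bernoulli}, vol. 19, 2013.
\bibitem{ylvisaker} D. Ylvisaker, ``A note on the absence of tangencies in Gaussian sample paths,'' \emph{Ann. Math. Statist.}, vol. 39, 1968.
\bibitem{cck} V. Chernozhukov, D. Chetverikov, and K. Kato, ``Comparison and anti-concentration bounds for maxima of Gaussian random vectors,'' \emph{Probab. Theory Related Fields}, vol. 162, 2015.
\bibitem{bmp} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{rs} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971.
\bibitem{pemantle} R. Pemantle, ``Nonconvergence to unstable points in urn models and stochastic approximations,'' \emph{Ann. Probab.}, vol. 18, 1990.
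\end{thebibliography}
\end{document}
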